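# Bootstrapping Hitting-Time Distributions of Markov Chains: An Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** An irreducible positive recurrent Markov chain on a countably infinite set is observed for $n$ steps. The distribution function of the passage time between two given states is estimated by computing it for the empirical transition matrix. We determine the stationary laws for which this estimator can always be bootstrapped. Let $\pi_{(k)}$ be the $k$th largest stationary probability. If $k^2\pi_{(k)}\to0$, the estimator obeys a central limit theorem in the supremum norm. Both simulation from the fitted matrix and exchangeable weighting of the regeneration blocks, with weights having bounded moments of all orders, are then consistent in probability. No mixing rate and no return-time moment beyond the first are needed. Every other positive probability is the stationary law of a uniformly ergodic chain for which all three conclusions fail, already for the probability of hitting within two steps. This answers, in terms of the stationary law, the hitting-time part of a question of Athreya and Fuh (1992).

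## 1. Introduction

Let $(X_s)_{s\ge0}$ be an irreducible Markov chain on a countably infinite set $E$, with transition matrix $P$ and stationary probability $\pi$. For two distinct states $o$ and $z$, the hitting-time distribution is
$$F_P(t)=\mathbb P_o(T\le t),\qquad T=\min\{s\ge1:X_s=z\}.$$
It describes, for instance, the lifetime of a repairable system or the busy period of a queue. Its natural estimator is $F_{\hat P_n}$, where $\hat P_n$ is the matrix of observed transition frequencies. This estimator uses transitions observed outside the passages from $o$ to $z$ as well as those inside them. Its sampling law is complicated, which makes resampling attractive.

On a finite state space the delta method applies. Kulperger and Prakasa Rao [1] justified simulation from $\hat P_n$ in that setting; see [2,3] for recent developments and [4] for plug-in return distributions in finite decision processes. On a countable space, Athreya and Fuh [5] justified this *Markov bootstrap* for individual transition probabilities. They asked when it succeeds or fails for stationary probabilities and for hitting-time distributions ([5], Section 6(a), as recounted in [6]). The closest work to ours is that of Bouzebda and Trevezas [6], who treated the stationary part of the question. They showed that a return-time moment of order $5/2$ suffices and that this exponent is sharp.

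A second approach resamples the blocks between visits to a fixed state [7,8]. Soukarieh and Bouzebda [9] combined it with the exchangeable weights of Præstgaard and Wellner [10] in order to treat Markov $U$-processes. Their scheme can be applied to the transition counts, and hence to $F_{\hat P_n}$. However, this estimator is not a $U$-statistic of the blocks: it joins pieces of arbitrarily many blocks at the states they share.

We show that one condition governs both approaches:
$$k^2\pi_{(k)}\longrightarrow0,\tag{1}$$
where $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$ are the values of $\pi$. Either bootstrap is consistent for *every* irreducible chain with stationary law $\pi$ if and only if (1) holds (Theorem 2). The answer thus differs in kind from that of [6]. Under (1), positive recurrence is enough. Without (1), even uniform ergodicity is not.

Condition (1) says roughly that $o(\sqrt n)$ states are seen by time $n$. It recalls the condition $p^2/n\to0$ for models with $p$ parameters [11]. The difficulty is to reach this threshold uniformly in $t$. Rows of rare states are estimated with errors of order one, and a path may use inaccurate rows for an arbitrarily long time. We overcome this with a deterministic perturbation inequality (Proposition 1). It compares the reversed true and fitted chains, and shows that the states where they disagree are rarely *hit*. Two of its ingredients come from elsewhere: summing conditional variances along a path, as in [12], and an elementary form of the variation estimates used by Dudley [13].

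Section 2 gives the notation and the resampling schemes. Section 3 contains the perturbation results and a central limit theorem. The main theorem is in Section 4, applications are in Section 5, and Section 6 concludes. The proofs are collected in Section 7 and Appendix A.

## 2. Notation and Definitions

### 2.1. Markov Chains and Flows

A *flow* is a summable function $J:E^2\to[0,\infty)$ whose row and column sums agree. Write $\pi(x)$ for their common value at $x$. On $\{\pi>0\}$, the flow defines a kernel and its reversal:
$$P(x,y)=J(x,y)/\pi(x),\qquad \check P(x,y)=J(y,x)/\pi(x).$$
A flow $J'$ defines $\pi',P',\check P'$ in the same way, and similarly for other decorations. The *stationary flow* of a positive recurrent chain is $\pi(x)P(x,y)$, which has mass one.

### 2.2. Regenerative Blocks

The observed chain starts at an arbitrary fixed state $x_0$. Its successive excursions from $z$ to $z$ are i.i.d. blocks $B_1,B_2,\dots$ with generic length $\tau$. Let $l_n$ be the number completed by time $n$. Write $N_{xy}(B)$ for the number of transitions from $x$ to $y$ in a block $B$, and $N_x(B)=\sum_yN_{xy}(B)$. Then $\mathbb EN_{xy}(B_1)=J(x,y)/\pi(z)$. Read backwards, the blocks are i.i.d. blocks of $\check P$.

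### 2.3. Exchangeable Weights

For each $n$, the vector $(\xi_1,\dots,\xi_n)$ is independent of the chain and satisfies:

- **(A1)** It is exchangeable and nonnegative, and $\sum_i\xi_i=n$.
- **(A2)** $\sup_n\mathbb E\xi_1^r<\infty$ for every $r\geq 1$.
- **(A3)** $n^{-1}\sum_i(\xi_i-1)^2\to c^2$ in probability, for some $c>0$.

Multinomial, Bayesian and half-sampling weights are examples. By (A1) and (A2), for real numbers $u_i$,
$$\mathbb E\sum_i\xi_iu_i=\sum_iu_i,\qquad \operatorname{Var}\sum_i\xi_iu_i\le C\sum_iu_i^2.\tag{2}$$

### 2.4. The Estimator and Its Bootstraps

**Algorithm 1.**

1. Form the flow $\hat J_n(x,y)=n^{-1}\sum_{i\le l_n}N_{xy}(B_i)$, with kernel $\hat P_n$.
2. *Markov bootstrap.* Simulate $n$ steps of $\hat P_n$ from $x_0$. Apply step 1 to the simulated path to obtain $J_n^*$ and $P_n^*$.
3. *Weighted bootstrap.* Form $J_n^\xi(x,y)=n^{-1}\sum_{i\le l_n}\xi_iN_{xy}(B_i)$, with kernel $P_n^\xi$.

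Step 3 uses only the first $l_n$ weights. They need no renormalization, since a kernel does not depend on the scale of its flow. On the events of vanishing probability where $o$ or $x_0$ is missing from a fit, undefined quantities are set to zero. Put
$$Z_n=\sqrt n\,(F_{\hat P_n}-F_P),\qquad Z_n^*=\sqrt n\,(F_{P_n^*}-F_{\hat P_n}),\qquad Z_n^\xi=\frac{\sqrt n}{c}\,(F_{P_n^\xi}-F_{\hat P_n}).$$
These take values in the separable subspace of convergent sequences in $\ell^\infty(\mathbb N)$. A bootstrap is *consistent* if the bounded Lipschitz distance between its conditional law given the data and the law of $Z_n$ tends to zero in probability.

## 3. Preliminary Results

### 3.1. The Linear Term

For $u\in\mathbb Z$, let $V_u(y)$ be the probability that the chain started at $y$ is at $z$ at some time in $[0,u]$. Thus $V_u=0$ for $u<0$, $V_u=PV_{u-1}$ off $z$, and $F_P(t)=V_t(o)$.

Let $w_s(x)$ be the probability that the reversed chain started at $x$ is at $o$ at time $s$ and has avoided $z$ throughout $[0,s]$. Set $w_s=0$ for $s<0$, and $W_s=\sum_{r\le s}w_r$. Let $\gamma$ be the mean number of visits to $o$ before $T$, starting from $o$. Time reversal gives
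$$\pi(o)\,\mathbb P_o(X_s=x,\ s<T)=\pi(x)w_s(x),\qquad 0\le W_s\le\gamma.\tag{3}$$
Define
$$\psi_t(x,y)=\sum_{s\ge0}w_s(x)\{V_{t-s-1}(y)-PV_{t-s-1}(x)\}.$$
Then $|\psi_t|\le\gamma$ and $\sum_yP(x,y)\psi_t(x,y)=0$. Let $\mathbb G_P$ be the centered Gaussian sequence with covariance $\pi(o)^{-2}\sum_{x,y}(J\psi_t\psi_u)(x,y)$.

### 3.2. A Perturbation Inequality

Fix $n$. Let $\rho(x)$ be the probability that a block visits $x$, and set
$$a(x)=n\pi(x),\qquad b(x)=n\pi(z)\rho(x)\le a(x),\qquad \Omega_n(\pi)=\frac1n\sum_x\min\{a(x),a(x)^{19/40}\}.$$
The exponents are not optimized; what matters is that $19/40<1/2$. Split $E\setminus\{z\}$ into
$$D=\{b<a^{1/4}\},\qquad H=\{b\ge a^{1/4}\}.$$
On $H$ we have $a\ge b\ge1$, and there we put $\kappa=a^{-19/20}$.

Mark each visit to $x\neq z$ independently with probability $\chi(x)$, where $\chi=\min(1,10\kappa)$ on $H$ and $\chi=1$ on $D$. Let $h(x)$ be the probability that the reversed chain started at $x$ is marked before it reaches $z$. Thus
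$$h(z)=0,\qquad h=\chi+(1-\chi)\check Ph\quad\text{off }z.$$
For $0<\eta\le1$, let $A_\eta=\{h\ge\eta\}$, which contains $D$. Let $e_\eta(y)$ be the probability that the forward chain from $y$ meets $A_\eta$ before $z$, time zero included. Finally, put
$$H_0=\{x\in H:h(x)<a(x)^{-3/10}\}.$$
All these objects are nonrandom.

**Definition 1.** Given a flow $J'$, a state $x\in H$ with $\pi'(x)>0$ is *regular* if the following two conditions hold. First,
$$|(P'-P)f(x)|\le\lambda\operatorname{Var}_{P'(x,\cdot)}f+\kappa(x)/\lambda\qquad(0<\lambda\le1)\tag{4}$$
for every $f$ of the form $V_u$, $V_u-V_{u'}$ with $u>u'$, or $e_\eta$. Second, the same inequality holds with $\check P',\check P$ for $f=h$ and for every $f=W_s/\gamma$.

Write $R$ for the set of regular states and $I$ for the other states of $H\cap\{\pi'>0\}$. Put $\Omega'=\sum_{x\in H}\pi'(x)a(x)^{-21/40}$.

**Proposition 1.** *Let $J'$ be a finitely supported flow whose kernel is irreducible on a set containing $o$ and $z$. Let $\gamma'$ be the analogue of $\gamma$ for $P'$. Suppose that $o$ is regular and that $\gamma,\gamma',1/\pi(o),1/\pi'(o)\le K$. Then*
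$$\sup_t\Big|F_{P'}(t)-F_P(t)-\frac1{\pi'(o)}\sum_{x\in H_0}\sum_yJ'(x,y)\psi_t(x,y)\Big|\le C_K\{\Omega_n(\pi)+\Omega'+\pi'(I)\},$$
*where $C_K$ depends only on $K$.*

The next result controls the right side for sampled flows.

**Proposition 2.** *Assume (A1) and (A2), which allow $\xi_i\equiv1$, and let $K\ge1/\pi(z)$. Let $l\le n$ be any random index and $J'(x,y)=n^{-1}\sum_{i\le l}\xi_iN_{xy}(B_i)$. Let $\mathcal G$ be the event that $l\ge n/K$ and that at least $n/K^2$ indices $i\le n/K$ have $\xi_i\ge1/2$. Then*
$$\mathbb P(\mathcal G,\ x\in I)\le Ca(x)^{-2}\quad(x\in H),\qquad \mathbb E[\Omega'+\pi'(I);\mathcal G]\le C\,\Omega_n(\pi).$$
*The constant depends only on $K$ and the bounds in (A2).*

### 3.3. Weak Convergence for Varying Chains

For the Markov bootstrap we must let the chain depend on $n$. Write $P_n\to P$ if the $P_n$ are irreducible positive recurrent kernels on subsets of $E$ whose stationary flows converge to $J$ in $\ell^1$. In the next two statements, the data are $n$ steps of $P_n$ from $x_0$, and $n$ may run through any sequence tending to infinity.

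**Lemma 1.** *If $P_n\to P$, the block lengths are uniformly integrable, and the number of transitions outside complete blocks is $O_{\mathbb P}(1)$. Moreover, $l_n/n\to\pi(z)$, $\hat J_n(x,y)\to J(x,y)$ and $\hat\pi_n(x)\to\pi(x)$ in probability.*

**Theorem 1.** *If $P_n\to P$ and $\Omega_n(\pi_n)=o(n^{-1/2})$, then $\sqrt n\,(F_{\hat P_n}-F_{P_n})$ converges in law to $\mathbb G_P$ in $\ell^\infty(\mathbb N)$.*

## 4. Bootstrap Weak Convergence

The following theorem is the main result.

**Theorem 2.** *Let $\pi$ be an everywhere positive probability on a countably infinite set, let $o\ne z$, and fix weights satisfying (A1)–(A3). Let $\mathcal M_\pi$ be the set of irreducible transition matrices with stationary law $\pi$. The following are equivalent.*

- *(a) $k^2\pi_{(k)}\to0$.*
- *(b) For every $P\in\mathcal M_\pi$, $Z_n$ converges in law in $\ell^\infty(\mathbb N)$ to a centered Gaussian limit.*
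- *(c) For every $P\in\mathcal M_\pi$, the Markov bootstrap is consistent.*
- *(d) For every $P\in\mathcal M_\pi$, the weighted bootstrap is consistent.*

*Under (a), the common limit is $\mathbb G_P$. If (a) fails, there is one uniformly ergodic $P\in\mathcal M_\pi$, not depending on the weights, for which the conclusions of (b), (c) and (d) all fail at the single coordinate $t=2$.*

Discarding the incomplete blocks is only a convenience.

**Lemma 2.** *For any $P\in\mathcal M_\pi$, the validity of the conclusions of (b) and (c), for the whole sequence or at one coordinate, is unchanged if the usual maximum likelihood matrix, based on all $n$ transitions, is used for both fitting and simulation. Unvisited rows may be defined arbitrarily.*

**Remark 1.** The proof gives $\operatorname{Var}\mathbb G_P(t)\le\gamma F_P(t)(1-F_P(t))/\pi(o)$. The right side is the asymptotic variance of the empirical distribution function of the independent passages from $o$ to $z$, one from each block that visits $o$. Under (a), the plug-in estimator is therefore asymptotically at least as accurate. The empirical estimator, however, is always root-$n$ consistent. If $\pi_{(k)}\asymp k^{-\alpha}$ with $1<\alpha<2$, the construction in Section 7 can be made with $|\Gamma_j|\geq\delta2^{j/\alpha}$. The plug-in error is then at least of order $n^{1/\alpha-1}$ along a subsequence.

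## 5. Applications

**Example 1 (Chains on lattices).** Suppose that $E\subset\mathbb Z^d$ and $\sum_x|x|^d\pi(x)<\infty$. Listing the states by their distance from the origin shows that $\sum_kk\pi_{(k)}<\infty$. Hence
$$k^2\pi_{(k)}\le4\sum_{k/2\le j\le k}j\pi_{(j)}\to0.$$
In particular, both bootstraps are consistent for every irreducible queue-length chain with a finite stationary mean. No lower moment suffices, because $\pi(x)\propto(1+|x|)^{-2d}$ on $\mathbb Z^d$ has all moments of order less than $d$ and violates (1).

**Example 2 (Confidence bands).** Assume (1) and $\mathbb G_P\not\equiv0$. Let $c_n$ be the conditional $(1-\alpha)$-quantile of $\|Z_n^*\|_\infty$ or of $\|Z_n^\xi\|_\infty$. Since $\|\mathbb G_P\|_\infty$ has a continuous law, the band $F_{\hat P_n}\pm c_n/\sqrt n$ covers the entire function $F_P$ with probability tending to $1-\alpha$.

**Example 3 (Canonical $V$-processes).** Consider the kernels $g(t_1,\dots,t_m)=\sum_u\nu(u)\prod_i\mathbb 1\{t_i\le u_i\}$ with $\|\nu\|_1\le1$. Then
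$$n^{m/2}\int g\,d(F_{\hat P_n}-F_P)^{\otimes m}=\sum_u\nu(u)\prod_iZ_n(u_i).$$
Under (1), the continuous mapping theorem gives weak convergence and consistency of both bootstraps, uniformly over these kernels.

## 6. Conclusions

Whether hitting-time distributions can always be bootstrapped is decided by the ranked stationary probabilities, with the threshold at $k^{-2}$. The necessity statement concerns the class $\mathcal M_\pi$; we do not claim that (1) is necessary for an individual chain. Infinite target sets and weights with only a few moments are not treated here.

## 7. Mathematical Development

Constants denoted by $C$ may change from line to line.

### Proof of Proposition 1

Put $\Theta=\Omega_n(\pi)+\Omega'+\pi'(I)$. Constants in this proof depend only on $K$.

**Step 1: the sets $A_\eta$ are rarely hit.** By a union bound, $\pi(z)$ times the probability that a block carries a mark is at most
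$$10\sum_{x\in H}\pi(x)\kappa(x)+\frac1n\sum_{x\in D}b(x)\le10\,\Omega_n(\pi).$$
A reversed block that reaches $A_\eta$ is marked with conditional probability at least $\eta$. Reversal does not change the set of visited states, so
$$\pi(z)\,\mathbb P(B_1\text{ visits }A_\eta)\le10\,\Omega_n(\pi)/\eta.\tag{5}$$
The left side is at least $\pi(z)\rho(o)e_\eta(o)=\pi(o)e_\eta(o)/\gamma$. Thus $e_\eta(o)\le C\Theta/\eta$.

**Step 2: restarting at irregular states.** On $\{\pi'>0\}$, define $\tilde w_s=0$ for $s<0$ and, for $s\ge0$,
$$\tilde w_s(x)=\begin{cases}\mathbb 1\{x=o,s=0\}+\check P'\tilde w_{s-1}(x),&x\in R,\\ w_s(x),&x\in I,\\ 0,&x\in D\cup\{z\}.\end{cases}$$
Let $\tilde W_s=\sum_{r\le s}\tilde w_r$. Iterating the recursion bounds $\tilde W_s$ by the mean number of visits of the $\check P'$-chain to $o$ before it leaves $R$, plus a boundary value of at most $\gamma$. Hence $\tilde W_s\le2K$. With $\mu_s(x)=\pi'(x)\tilde w_s(x)/\pi'(o)$, we obtain
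$$\sum_s\mu_s(x)\le2K^2\pi'(x),\qquad \sum_{x\in R}\sum_s\mu_s(x)\kappa(x)\le C\Theta.\tag{6}$$

For $x\in R$, the recursion reads
$$\mu_s(x)=\mathbb 1\{x=o,s=0\}+\sum_y\mu_{s-1}(y)P'(y,x).$$
So $\mu$, restricted to $R$, is the space-time occupation measure of the following system of weighted particles:

- A principal particle of mass one starts from $o$ at time zero.
- For each $y\in I$ and $s\geq0$, a particle of mass $\mu_s(y)$ starts at time $s+1$ with law $P'(y,\cdot)$.

Each particle follows $P'$ and stops as soon as it is outside $R$. By (3), the additional particles have total mass at most $K^2\pi'(I)$. By (3) applied to $P'$, the principal particle stops in $I$ with probability at most $K^2\pi'(I)$.

Let $\varphi(r)=2r-r^2$, which is increasing and $2$-Lipschitz on $[0,1]$. For $f$ as in (4), the choice $\lambda=1/2$ gives, on $R$,
$$P'\varphi(f)=\varphi(P'f)-\operatorname{Var}_{P'}f\le\varphi(Pf)+4\kappa.\tag{7}$$
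Since $Pe_\eta\le e_\eta$ off $z$, we have $P'\varphi(e_\eta)\le\varphi(e_\eta)+4\kappa$ on $R$. Optional stopping, Step 1 and (6) now yield
$$\text{expected mass of the particles that meet }A_\eta\ \le\ C\Theta/\eta,\tag{8}$$
where the stopping position is included. Taking $\eta=1$ shows that the principal particle stops in $D$ with probability at most $C\Theta$.

Fix $t$, and put $\beta_u=(P'-P)V_u$ and $U_s=V_{t-s}$. On $R$ we have $P'U_{s+1}-U_s=\beta_{t-s-1}$. Sum this identity along each particle. For the principal particle, the initial value of $U$ is $F_P(t)$, and the mean final value is $F_{P'}(t)+O(\Theta)$. The other particles contribute $O(\Theta)$. Therefore
$$F_{P'}(t)-F_P(t)=\sum_{x\in R}\sum_s\mu_s(x)\beta_{t-s-1}(x)+O(\Theta).\tag{9}$$

**Step 3: states outside $H_0$.** Let $v_s(x)=\operatorname{Var}_{P'(x,\cdot)}U_{s+1}$. By (4) with $\lambda=1/4$,
$$P'U_{s+1}^2-U_s^2\ge v_s-2|\beta_{t-s-1}|\ge v_s/2-8\kappa\quad\text{on }R.$$
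Sum along each particle from its first visit to $A_\eta$ until it stops. By (6) and (8),
$$\sum_{x\in R\cap A_\eta}\sum_s\mu_s(x)v_s(x)\le C\Theta/\eta.$$
A state $x\in R\setminus H_0$ with $2^j\le a(x)<2^{j+1}$ belongs to $A_\eta$ for $\eta=2^{-3(j+1)/10}$. Apply (4) at this state with $\lambda=a(x)^{-2/5}$. This gives
$$\sum_{x\in R\setminus H_0}\sum_s\mu_s(x)|\beta_{t-s-1}(x)|\le C\Theta\sum_{j\ge0}2^{-2j/5+3j/10}+C\sum_{x\in H}\pi'(x)a(x)^{-11/20}\le C\Theta.\tag{10}$$

**Step 4: comparison of the reversed chains.** Put $\Delta_s=\tilde W_s-W_s$. We claim that
$$\sup_s|\Delta_s(x)|\le C\sqrt{h(x)}\qquad(x\in R).\tag{11}$$
Since $|\Delta_s|\le2K$, we may assume that $x\in R_1=R\cap\{h<1/2\}$.

On $R_1$ we have $\chi=10\kappa$ and $h-\check Ph=\chi(1-\check Ph)\ge5\kappa$. Also $\varphi'\ge1$ on $[0,1/2]$. The reversed form of (7) therefore gives $\check P'\varphi(h)\le\varphi(h)-\kappa$ on $R_1$. Let $(\check X_r)$ be the $\check P'$-chain started at $x$, and let $\sigma$ be its exit time from $R_1$. Then
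$$\mathbb E\sum_{r<\sigma}\kappa(\check X_r)+\tfrac34\,\mathbb P\{h(\check X_\sigma)\ge\tfrac12\}\le2h(x).\tag{12}$$

On $R$ we have $\Delta_s=\check P'\Delta_{s-1}+(\check P'-\check P)W_{s-1}$. The exit state lies either in $\{h\ge1/2\}$ or in $I\cup\{z\}$, where $\Delta$ vanishes. Write $\check v_s(y)=\operatorname{Var}_{\check P'(y,\cdot)}(W_{s-1}/\gamma)$. Regularity and (12) give, for $0<\lambda\le1$,
$$|\Delta_s(x)|\le Ch(x)+\gamma\lambda\,\mathbb E\sum_{r<\sigma}\check v_{s-r}(\check X_r)+2\gamma h(x)/\lambda.\tag{13}$$
Off $z$ we have $W_s=\mathbb 1_{\{o\}}\mathbb 1\{s\ge0\}+\check PW_{s-1}$. As in Step 3, it follows that
$$\check P'(W_{s-1}/\gamma)^2-(W_s/\gamma)^2\ge\check v_s/2-8\kappa-2\cdot\mathbb 1_{\{o\}}\quad\text{on }R.$$
Summing up to $\sigma$ bounds the expectation in (13) by $2+32h(x)+4\gamma'\le C$. The choice $\lambda=\sqrt{h(x)}$ proves (11).

**Step 5: states in $H_0$.** Fix $x\in R\cap H_0$ and omit it from the notation. By (11), $\sup_s|\Delta_s|\le Ca^{-3/20}$. For $0\le f\le1$ we have $\operatorname{Var}_{P'}f\le Pf+|(P'-P)f|$. Thus (4) implies
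$$|(P'-P)f|\le C(\sqrt{\kappa Pf}+\kappa).$$
Let $k=\lceil a^{1/10}\rceil$. Partition $\mathbb Z$ into at most $k+1$ intervals on which $u\mapsto\lfloor kPV_u\rfloor$ is constant. Everywhere $|\beta_u|\le C\sqrt\kappa$, and on each interval the oscillation of $\beta_u$ is at most $C\sqrt{\kappa/k}$.

Replace $\beta$ by one of its values on each interval. Use $\sum_s|\tilde w_s-w_s|\le3K$ for the replacement error, and the bound on $\Delta$ for the sum over each interval. We obtain
$$\Big|\sum_s(\tilde w_s-w_s)\beta_{t-s-1}\Big|\le C\sqrt{\kappa/k}+Ck\sqrt\kappa\,a^{-3/20}\le Ca^{-21/40}.$$
Hence replacing $\tilde w$ by $w$ in the terms of (9) with $x\in R\cap H_0$ costs at most $C\Omega'$. Finally,
$$\pi'(x)\sum_sw_s(x)\beta_{t-s-1}(x)=\sum_yJ'(x,y)\psi_t(x,y),$$
and adding these terms for $x\in I\cap H_0$ costs at most $C\pi'(I)$. Together with (9) and (10), this proves the proposition, since no bound depends on $t$. ∎

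### Proof of Proposition 2

We have $n\pi'(x)\le\bar N_x:=\sum_{i\le n}\xi_iN_x(B_i)$ and $\mathbb E\bar N_x\le Ka(x)$. Hence $\mathbb E\Omega'\le K\Omega_n(\pi)$.

Fix $x\in H$, and write $a,b$ for $a(x),b(x)$. Given that it is positive, $N_x(B_1)$ is geometric with mean $G=a/b$. Since $b\ge1$, it follows that $\mathbb E\bar N_x^2\le Ca^2$. The first assertion of the proposition and the Cauchy–Schwarz inequality will therefore give
$$\mathbb E[\pi'(I);\mathcal G]\le C|H|/n\le C\Omega_n(\pi).$$
It remains to prove the first assertion, and we may assume that $a$ exceeds a large constant.

**Step 1: the total weight and the largest weight at $x$.** A block has $N_x(B_i)\ge G/2$ with probability at least $\rho(x)/2$. Condition on the weights, and apply Chernoff's bound to the indices $i\le n/K$ with $\xi_i\ge1/2$. On $\mathcal G$ we obtain
$$n\pi'(x)\ge a/(16K^2),$$
except with probability at most $\exp(-b/(16K^2))\le Ca^{-2}$.

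Put $M=a^{1/50}$. The probability that one of the first $n$ blocks visits $x$ and has weight above $M$ is at most $Ka\,\mathbb E\xi_1^{150}/a^3\le Ca^{-2}$. We discard both exceptional events.

**Step 2: one test function.** Fix $f:E\to[0,1]$, a sign, and $0<\lambda\le1/2$. To each transition from $x$ to $y$ in block $i$, attach
$$\zeta=\pm\lambda\,\frac{\xi_i\wedge M}{M}\{f(y)-Pf(x)\}.$$
We use the inequality $e^{\zeta-\zeta^2}\le1+\zeta$ for $\zeta\ge-1/2$, as in [14]. Given the weights, it shows that $\exp\sum(\zeta-\zeta^2)$ is a supermartingale. With probability at least $1-e^{-M}$, the exponent is at most $M$ at all times, and in particular at the end of block $l$.

Put $\kappa_0=16K^2a^{-24/25}$. Using both signs and dividing by the total weight, we get
$$|(P'-P)f|\le\lambda P'(f-Pf(x))^2+\kappa_0/\lambda$$
at $x$. Since $P'(f-Pf(x))^2\le\operatorname{Var}_{P'}f+|(P'-P)f|$, this implies
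$$|(P'-P)f|\le2\lambda\operatorname{Var}_{P'}f+2\kappa_0/\lambda.\tag{14}$$

**Step 3: all test functions.** Consider a pointwise totally ordered family of $[0,1]$-valued functions. Group its members by the value of $\lfloor aPf(x)\rfloor$, and take the infimum and supremum of each group. This covers the family by at most $a+1$ brackets $[f_-,f_+]$ with $P(f_+-f_-)(x)\le1/a$. Both $\{V_u\}$ and $\{e_\eta\}$ are totally ordered. Taking differences, we cover all forward test functions by $O(a^2)$ brackets of $[0,1]$-valued functions, each of width at most $2/a$.

Apply (14) to each $f_-$ and each $d=f_+-f_-$, for all dyadic $\lambda\in[1/(8a),1/2]$. The total failure probability is $O(a^3e^{-M})=O(a^{-2})$. Since $\operatorname{Var}_{P'}d\le P'd$, the choice $\lambda=1/4$ gives $P'd\le C\kappa_0$. For $f$ in the bracket, $\operatorname{Var}_{P'}f_-\le2\operatorname{Var}_{P'}f+2P'd$. Hence, for these dyadic $\lambda$,
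$$|(P'-P)f|\le4\lambda\operatorname{Var}_{P'}f+C\kappa_0/\lambda.$$
Given $\lambda\in[\kappa,1]$, use the dyadic number in $(\lambda/8,\lambda/4]$. This yields (4), because $\kappa_0/\kappa\to0$ as $a\to\infty$. For $\lambda<\kappa$, inequality (4) is trivial.

The same argument applied to the reversed blocks handles $h$ and the totally ordered family $\{W_s/\gamma\}$. ∎

### Proof of Theorem 1

Apply the constructions of Section 3 to $P_n$. Let $Y_{ni}(t)$ be the sum of $\mathbb 1_{H_0}(x)\psi_{n,t}(x,y)$ over the transitions of $B_i$.

The quantities $1/\gamma_n$ and $1/\gamma'$ are bounded below by the probability, under the corresponding kernel, of one fixed self-avoiding path from $o$ to $z$. By Lemma 1 and Proposition 2, the hypotheses of Proposition 1 and the event $\mathcal G$ hold with probability tending to one, for a large fixed $K$. Thus, with $J'=\hat J_n$ and $\xi_i\equiv1$,
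$$\sqrt n\,(F_{P'}-F_{P_n})=\frac1{\pi'(o)\sqrt n}\sum_{i\le l_n}\xi_iY_{ni}+o_{\mathbb P}(1)\quad\text{in }\ell^\infty(\mathbb N).\tag{15}$$

**Finite-dimensional convergence.** Fix $x\ne z$. The ratio $b(x)/n$ is bounded below, so eventually $x\in H$. Inequality (5) with $\eta=h(x)$ gives $h(x)=o(n^{-1/2})$. Hence eventually $x\in H_0$.

For fixed $t$, the functions $\psi_{n,t}$ converge to $\psi_t$ pointwise and boundedly. Consequently $Y_{n1}(t)$ converges in law, jointly for finitely many $t$, to the sum $Y_1(t)$ of $\psi_t$ over a block of $P$. These variables are martingales stopped at an integrable time. They are centered, and
$$\mathbb EY_{n1}(t)Y_{n1}(u)=\frac1{\pi_n(z)}\sum_{x\in H_0}\sum_yJ_n\psi_{n,t}\psi_{n,u}\longrightarrow\frac1{\pi(z)}\sum_{x,y}J\psi_t\psi_u=\mathbb EY_1(t)Y_1(u).$$
Their squares are therefore uniformly integrable. Lindeberg's theorem applies, and Kolmogorov's inequality allows $l_n$ to be replaced by $\lfloor n\pi(z)\rfloor$. This gives the finite-dimensional limits.

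**Tightness.** For any of the chains involved, the Cauchy–Schwarz inequality and (3) give
$$\sum_{x,y}J\psi_t^2\le\gamma\pi(o)\sum_{s,x}\mathbb P_o(X_s=x,s<T)\operatorname{Var}_{P(x,\cdot)}V_{t-s-1}=\gamma\pi(o)F_P(t)(1-F_P(t)).$$
The equality is the martingale decomposition of the variance of $\mathbb 1\{T\le t\}$. Also, $\rho(o)(1-F_P(t))\le\mathbb P(\tau>t)$. Bounding a supremum by a sum and using Doob's inequality, we get
$$\mathbb E\max_{l\le n}\sup_{t>t_0}\Big|n^{-1/2}\sum_{i\le l}\xi_iY_{ni}(t)\Big|^2\le C\sum_{t>t_0}\mathbb P_n(\tau>t).\tag{16}$$
By uniform integrability, the right side tends to zero as $t_0\to\infty$, uniformly in large $n$. The same variance bound shows that $\mathbb G_P\in\ell^2$ almost surely. The theorem follows. ∎

### Proof of Theorem 2: Sufficiency

Assume (a). Given $\varepsilon>0$, choose $k_0$ such that $\pi_{(k)}\le\varepsilon/k^2$ for $k>k_0$. Then
$$n\Omega_n(\pi)\le k_0n^{19/40}+\sum_k\min\{n\varepsilon/k^2,(n\varepsilon/k^2)^{19/40}\}\le k_0n^{19/40}+C\sqrt{n\varepsilon}.$$
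Thus $\Omega_n(\pi)=o(n^{-1/2})$, and Theorem 1 gives (b).

**The Markov bootstrap.** The strong law and Scheffé's lemma give $\hat P_n\to P$ almost surely. Let $\pi_n^\circ$ be the stationary probability of $\hat P_n$. Eventually $n\pi_n^\circ(x)\le2\sum_{i\le n}N_x(B_i)$ for all $x$. The function $a\mapsto\min(a,a^{19/40})$ is increasing and concave, so Jensen's inequality gives $\Omega_n(\pi_n^\circ)=O_{\mathbb P}(\Omega_n(\pi))$. Every subsequence therefore has a further subsequence along which Theorem 1 applies almost surely with $P_n=\hat P_n$. This proves (c).

**The weighted bootstrap.** By (2), and because the longest of $n$ blocks has length $o(n)$, we have $J_n^\xi(x,y)\to J(x,y)$ and $\pi_n^\xi(o)\to\pi(o)$ in probability. By (A1), (A3) and the Cauchy–Schwarz inequality, at least $n/(8+4c^2)$ weights are at least $1/2$, with probability tending to one. Exchangeability then gives $\mathbb P(\mathcal G)\to1$ for large $K$.

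Hence (15) and (16) also hold for $J'=J_n^\xi$ and $P_n=P$. Subtracting the unweighted expansion gives
$$Z_n^\xi=\frac1{c\,\pi(o)\sqrt n}\sum_{i\le l_n}(\xi_i-1)Y_{ni}+o_{\mathbb P}(1).$$
For fixed $t$, we may replace $Y_{ni}(t)$ by $Y_i(t)$, since their difference is centered and tends to zero in $L^2$. Apply Lemma A1 conditionally on the data to linear combinations of the numbers $Y_i(t)\mathbb 1\{i\le l_n\}$, centered at their average. Its hypotheses hold almost surely by the strong law, and $n^{-1}\max_i(\xi_i-1)^2\to0$ in probability by (A2). This yields the conditional finite-dimensional limits, and (16) controls the remaining coordinates. Thus (d) holds. ∎

### Proof of Theorem 2: Necessity

**Step 1: the chain.** Suppose that (a) fails, and let $\Gamma_j=\{x:2^{-j-1}<\pi(x)\le2^{-j}\}$. For some $\delta>0$, infinitely many $j$ satisfy $|\Gamma_j|\ge\delta2^{j/2}$. Otherwise $\sum_{i\le j}|\Gamma_i|=o(2^{j/2})$, which implies (a).

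Choose an infinite set $\mathcal J$ of such indices, sparse enough that for every $j\in\mathcal J$,
$$\sum_{i\in\mathcal J,\,i<j}|\Gamma_i|\le2^{j/4},\qquad\sum_{i\in\mathcal J,\,i>j}\pi(\Gamma_i)\le2^{-j}.\tag{17}$$
We may also arrange that $\Gamma=\bigcup_{j\in\mathcal J}\Gamma_j$ satisfies $\pi(\Gamma)<\min\{\pi(o),\pi(z)\}$.

Put $p=1/100$, $q=1-p$ and $\theta=q\pi(\Gamma)$. Define
$$J(o,x)=J(x,z)=q\pi(x),\quad J(x,x)=p\pi(x)\qquad(x\in\Gamma),$$
$$J(z,o)=\theta,\qquad J(o,o)=\pi(o)-\theta.$$
On $E_0=E\setminus(\Gamma\cup\{o\})$, set $\tilde\pi=\pi-\theta\mathbb 1_{\{z\}}$ and $J(y,y')=\tilde\pi(y)\tilde\pi(y')/\tilde\pi(E_0)$. All other entries are zero.

Both marginals of $J$ equal $\pi$. Its kernel $P$ is irreducible and satisfies $\inf_xP^2(x,z)>0$. It is therefore uniformly ergodic, and $\tau$ has an exponential moment. Each block makes at most one sojourn in $\Gamma$.

**Step 2: an exact expansion.** Let $J^0$ be a flow supported on the edges of $J$, and let $J'$ be a flow supported on the edges of $J^0$, with $\pi'(o)>0$. For $x\in\Gamma$ with $\pi'(x)>0$, put
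$$q_x=P^0(x,z),\qquad N_x=n\pi'(x),\qquad r_x=nJ'(o,x)=nJ'(x,z),$$
$$S_x=r_x-q_xN_x,\qquad Q_x=S_x^2/N_x\in[0,N_x].$$
Set $Q_x=0$ if $\pi'(x)=0$.

We have $n\pi'(o)F_{P'}(2)=\sum_xr_x^2/N_x$ and $r_x^2/N_x=q_xr_x+q_xS_x+Q_x$. For $J^0$, the functions of Section 3.1 satisfy $w_1(x)=V_1(x)=q_x$ on $\Gamma$. Therefore
$$n\pi'(o)\{F_{P'}(2)-F_{P^0}(2)\}=L+Q,\qquad L=n\sum_{x,y}J'\psi_2^0,\quad Q=\sum_{x\in\Gamma}Q_x.\tag{18}$$
We apply this to the pairs $(J,\hat J_n)$, $(\hat J_n,J_n^*)$ and $(\hat J_n,J_n^\xi)$. The resulting terms are denoted by $(L,Q)$, $(L^*,Q^*)$ and $(L^\xi,Q^\xi)$.

Each of $L,L^*,L^\xi$, divided by $\sqrt n$, is within $o_{\mathbb P}(1)$ of a centered variable that is bounded in $L^2$. For the first two, restore the discarded transitions using Lemma 1; this gives a martingale with $n$ increments bounded by $2$. For the third, use (2), $\mathbb E\tau^2<\infty$ and $\sum\hat J_n\hat\psi_2=0$.

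**Step 3: a lower bound for $Q$.** Fix $0<\nu\le\min(1/100,cp/6)$. Let $n=\lfloor\nu2^j\rfloor$, with $j\to\infty$ in $\mathcal J$. For $x\in\Gamma_j$, put $\nu_x=nq\pi(x)\le\nu$, and let $\Lambda=\sum_{x\in\Gamma_j}\nu_x$. Then $\Lambda/\sqrt n$ is bounded away from zero.

By Lemma 1, there are deterministic integers $m_-\le m_+$, both asymptotic to $n\pi(z)$, such that the observed and simulated numbers of blocks lie in $[m_-,m_+]$ with probability tending to one. We work on this event. The expected number of entries into $x$ among $m_\pm$ original blocks is $(1+o(1))\nu_x$.

Let $U$ count the states $x\in\Gamma_j$ with the following property: exactly one of the first $m_+$ blocks enters $x$, that block has index at most $m_-$, and it has $N_x(B_i)=2$. Then
$$\mathbb EU\ge(1-o(1))e^{-\nu}pq\Lambda.$$
Resampling one block changes $U$ by at most two, and only if the old or new block enters $\Gamma_j$. The Efron–Stein inequality gives $\operatorname{Var}U=O(\Lambda)$. Each state counted by $U$ contributes $(2q-1)^2/2$ to $Q$. Since $e^{-\nu}q(2q-1)^2>0.94$,
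$$\mathbb P(Q\ge0.9\,p\Lambda/2)\to1.\tag{19}$$

**Step 4: upper bounds for the bootstraps.** We show that, with probability tending to one, each of $Q^*$ and $Q^\xi/c$ is bounded by a nonnegative variable with expectation at most
$$(0.7+o(1))\,p\Lambda/2.\tag{20}$$

*The classes $\Gamma_i$ with $i>j$.* These contribute $O(1)$ in expectation, by (17) and the bound $Q_x\le N_x$.

*The classes $\Gamma_i$ with $i<j$.* We claim that each state contributes $O(\log n)$ in expectation.

For $Q_x^*$, the sum $S_x^*$ is a centered Bernoulli random walk evaluated at step $N_x^*\le n$. Doob's inequality on dyadic intervals proves the claim.

For $Q_x^\xi$, distinguish whether $N_x^\xi\ge N_x/2$. If so, $Q_x^\xi\le2(S_x^\xi)^2/N_x$. If not, $Q_x^\xi\le N_x/2$. The conditional means of $S_x^\xi$ and $N_x^\xi$ are $0$ and $N_x$. By (2) and Chebyshev's inequality, the conditional mean of $Q_x^\xi$ is at most
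$$\frac{C}{N_x}\sum_{i\le l_n}N_x(B_i)^2\le C\max_{i\le n}N_x(B_i),$$
whose expectation is $O(\log n)$.

By (17), these classes contribute $o(\Lambda)$ in total.

*The class $\Gamma_j$, weighted bootstrap.* If at most one block enters $x$, then $Q_x^\xi=0$. Otherwise $Q_x^\xi\le N_x^\xi$. The expected contribution to $Q^\xi/c$ is thus at most
$$(1+o(1))\sum_{x\in\Gamma_j}\frac{\nu_x^2}{qc}\le\frac{2\nu\Lambda}c\le\frac{p\Lambda}3.$$

*The class $\Gamma_j$, Markov bootstrap.* If no self-transition at $x$ was observed, then $Q_x^*=0$. In any case, a simulated block enters $x$ with probability $r_x/l_n$. The sojourn lengths are independent geometric variables with parameter $\hat q=r_x/N_x$, and they are independent of the sequence of entries.

Let $N$ be the total length of $r\ge1$ such sojourns. Then
$$\mathbb E\frac{(r-\hat qN)^2}N=\mathbb E\frac{r^2}N-r\hat q\le\frac12.\tag{21}$$
For $r=1$, the middle expression equals $\mathbb E[1/N;N\ge2]$. For $r\ge2$, Haldane's identity $\mathbb E[(r-1)/(N-1)]=\hat q$ [15] turns it into $\mathbb E[r(N-r)/(N(N-1))]$. Both are at most $1/2$.

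Let $r^\pm$ count the entries into $x$ among the first $m_\pm$ simulated blocks. Bound $Q_x^*$ by the sum of its values after $r$ sojourns, over $\max(1,r^-)\le r\le r^+$. By (21), this sum has conditional mean at most
$$\tfrac12\big\{1-(1-r_x/l_n)^{l_n}+o(1)\,r_x\big\}.$$
If $r_x=1$, then $1-(1-r_x/l_n)^{l_n}\le0.64$ for large $n$. Among the first $m_+$ original blocks, the probability of a self-transition at $x$ is at most $(1+o(1))p\nu_x$. The probability of a self-transition together with at least two entries is at most $(1+o(1))p\nu_x^2$. The expected contribution of $\Gamma_j$ is therefore at most $(0.64+\nu+o(1))\,p\Lambda/2$. This proves (20).

**Step 5: conclusion.** Put $d_n=p\Lambda/(2\pi(o)\sqrt n)$, which is bounded away from zero. In all three applications of (18), $\pi'(o)\to\pi(o)$ in probability. By Step 2, every subsequential limit in law of $L/\Lambda$, $L^*/\Lambda$ or $L^\xi/\Lambda$ is integrable and centered.

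By (19), any subsequential limit in law of $Z_n(2)/d_n$ has mean at least $0.9$, possibly infinite. This rules out convergence of $Z_n(2)$ to a centered Gaussian law.

By (20) and Fatou's lemma, the unconditional laws of $Z_n^*(2)/d_n$ and $Z_n^\xi(2)/d_n$ are tight, and all their subsequential limits have mean at most $0.7$. Consistency of either bootstrap at $t=2$ would make such a limit also a limit of $Z_n(2)/d_n$. This is a contradiction. ∎

## Appendix A

**Proof of Lemma 1.** The probability of each finite path converges, so the block laws converge in total variation. Their mean lengths $1/\pi_n(z)$ converge as well, which gives uniform integrability. The time of the first visit to $z$ converges in law. The final incomplete block has length $k$ with probability at most $\mathbb P_n(\tau>k)$, so its length is tight. The remaining assertions follow from the weak law for uniformly integrable arrays and the monotonicity of partial sums of counts. ∎

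**Proof of Lemma 2.** Let $\bar P_n$ be the fit based on all transitions. Let $k_x$ count the discarded transitions out of $x$, and put $k=\sum_xk_x$. When $\hat\pi_n(x)>0$, the rows of $\bar P_n$ and $\hat P_n$ at $x$ differ by at most $k_x/(n\hat\pi_n(x))$ in total variation. Couple the two chains until they differ or reach $z$. By (3),
$$\|F_{\bar P_n}-F_{\hat P_n}\|_\infty\le\frac{\hat\gamma_nk}{n\hat\pi_n(o)}=O_{\mathbb P}(1/n).$$
By Lemma 1, this also holds for a path simulated from $\hat P_n$.

It remains to compare the two simulation laws. The original block straddling time $n$ equals a given path $B$ with probability at most $|B|\,\mathbb P(B_1=B)$, and these bounds are summable over $B$. Hence, with arbitrarily high probability, the discarded transitions are bounded in number and belong to a fixed finite set of edges. Each of those edges occurs a positive fraction of $n$ times in the complete blocks. On this event, the two fits have the same support on the visited states, and $|\bar P_n/\hat P_n-1|\le C/n$ there. The Kullback–Leibler divergence between their laws for $n$ steps is then $O(1/n)$. Their total variation distance therefore tends to zero in probability. ∎

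**Lemma A1** ([16], Section 3.6; also stated as Lemma 3 in [9]). *Let real numbers $u_{ni}$ satisfy*
$$\sum_{i\le n}u_{ni}=0,\qquad\frac1n\sum_{i\le n}u_{ni}^2\to\sigma^2,\qquad\lim_{M\to\infty}\limsup_n\frac1n\sum_{i\le n}u_{ni}^2\mathbb 1\{|u_{ni}|>M\}=0.$$
*Let $(\zeta_{ni})_{i\le n}$ be exchangeable with sum zero. Suppose that $n^{-1}\sum_i\zeta_{ni}^2\to c^2$ and $n^{-1}\max_i\zeta_{ni}^2\to0$ in probability. Then $n^{-1/2}\sum_iu_{ni}\zeta_{ni}$ converges in law to $N(0,c^2\sigma^2)$.*
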